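\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\hat}[1]{\widehat{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lamCV}{\widehat{\lambda}_n}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\soft}{soft}

\begin{document}

\title{With Gaussian noise, the worst-case rate of leave-one-out\\
cross-validation for lasso is a step function of leverage}
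\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Homrighausen and McDonald proved that the lasso tuned by leave-one-out
cross-validation is risk consistent in fixed dimension, under
assumptions that make every leverage $O(1/n)$. We study how far this
can be extended. Consider fixed designs with polynomially many columns
of norm at most $\sqrt n$, coefficients of bounded $\ell^1$ norm,
Gaussian noise, and leverages at most $h$. For each fixed $h\in(0,1)$,
we show that the worst-case excess in-sample risk is
$n^{-(k-1)/(2k)+o(1)}$, where $k=\lceil 1/h\rceil$. The oracle penalty
achieves $n^{-1/2+o(1)}$. The lower bound holds for an orthonormal
design, and the upper bound needs no eigenvalue condition, sparsity, or
lower limit on the penalty. When $h=h_n$ tends to one, consistency
persists if $(1-h_n)\log n\to\infty$ and can fail if
$(1-h_n)\log n\le 1/26$. For general sub-Gaussian noise, no fixed
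positive bound on leverage ensures consistency.
\end{abstract}

\section{Introduction}

The lasso \citep{Tibshirani1996} is usually run with a penalty chosen by
cross-validation, while most of its theory concerns a penalty fixed in
advance. To compare the two, consider the model
\begin{equation}
  Y=\X\theta+\sigma W,
\end{equation}
in which $\X\in\R^{n\times p}$ is a deterministic matrix with rows
$X_i^\top$ and $W$ is noise. For $\lambda\ge0$, a lasso estimator is
\begin{equation}
  \hat\theta(\lambda)\in\argmin_{\beta}\
  \frac1{2n}\sum_{i=1}^n(Y_i-X_i^\top\beta)^2+\lambda\norm{\beta}_1 .
  \label{eq:lasso}
\end{equation}
If the noise is Gaussian, the columns have norm at most $\sqrt n$, and
$\norm\theta_1$ is bounded, then a suitable deterministic penalty has
excess risk $O(\sqrt{\log (np)/n})$, however the columns are correlated
\citep{BvdG2011}.

Homrighausen and McDonald \citep{HM2014} showed that the risk at the
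leave-one-out penalty approaches the risk at the oracle penalty. They
assume that $p$ is fixed, that $\X^\top\X/n$ has a positive definite
limit, that the rows are bounded, and that the noise is sub-Gaussian.
They give no rate, and they ask what happens when $p>n$ or when the
limit is singular.

Later work has mostly used random designs. For $K$-fold
cross-validation there are risk bounds \citep{HM2017}, nearly optimal
sparse rates \citep{CLC2021}, and precise results for Gaussian designs
with $p$ proportional to $n$ \citep{MM2021,ZhuJiang}. Leave-one-out is
analyzed in the proportional regime in \citep{RZM2020,ZARM2024,ZhuJiang}.
For fixed designs, the closest result is that of Chatterjee and Jafarov
\citep{CJ2015}. They obtain essentially the rate above for a modified
two-fold procedure, provided the columns have bounded empirical fourth
moments. The classical optimality theory for leave-one-out
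\citep{Li1987,Andrews1991} allows fixed designs under leverage
conditions, but it concerns estimators that are linear in $Y$.

Leverage is also a natural measure of how much \citep{HM2014} assumes.
The leverage of observation $i$ is $P_{ii}$, where $P$ is the orthogonal
projection onto the column space of $\X$. The assumptions of
\citep{HM2014} force $P_{ii}=O(1/n)$, whereas row $i$ lies in the span
of the other rows as soon as $P_{ii}<1$. Between these extremes are
designs with rare categories or many fixed effects, for which leverage
bounded away from one is a standard assumption \citep{KSS2020}.

We find the worst-case rate under each fixed bound $h<1$ on the
leverages. With Gaussian noise, the normalization above, and
polynomially many columns, the rates are as follows, up to factors
$n^{o(1)}$:
\[
\begin{array}{c|ccccc}
h & [\frac12,1) & [\frac13,\frac12) & [\frac14,\frac13) & \cdots &
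[\frac1k,\frac1{k-1})\\[3pt]\hline
\text{rate}\rule{0pt}{13pt} & n^{-1/4} & n^{-1/3} & n^{-3/8} & \cdots &
n^{-(k-1)/(2k)}
\end{array}
\]
Thus cross-validation stays consistent, but in the worst case it is
polynomially slower than the oracle. We also show that $1/\log n$ is the
order of $1-h$ at which consistency is lost. We know of no earlier upper
or lower bound of this kind for the cross-validated lasso.

The lower bound has a simple cause. A group of $k$ noise terms may cross
the lasso threshold although no $k-1$ of them do. The final fit then
makes an error that no leave-one-out prediction reveals. Most of our
work goes into proving that no design with leverages bounded by a
constant below $1/(k-1)$ can hide errors at a polynomially higher rate.

Section~\ref{sec:main} states the results. Section~\ref{sec:prelim}
develops the tools, Section~\ref{sec:proofs} contains the proofs, and
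Section~\ref{sec:discussion} describes what remains open.

\section{Notation, assumptions, and main results}
\label{sec:main}

Fix constants $\sigma,C_\theta,\lambda_{\max}>0$ and $C_p\ge2$. Write
$C_n=\X^\top\X/n$ and $\Lambda=[0,\lambda_{\max}]$. Unmarked norms are
Euclidean. For $0<h<1$, let $\mathcal D_n(h)$ be the set of pairs
$(\X,\theta)$ that satisfy the following.

\medskip
\textbf{Assumption A$'$:} $p\le n^{C_p}$, $\ \max_j(C_n)_{jj}\le1$, and
$\norm\theta_1\le C_\theta$.

\textbf{Assumption B$'$:} $\max_iP_{ii}\le h$.
\medskip

\noindent
The matrix $C_n$ may be singular, and $p$ may exceed $n$. After a
constant rescaling, the designs of \citep{HM2014} meet these conditions
with $h=O(1/n)$.

Let $\hat\theta^{(i)}(\lambda)$ minimize \eqref{eq:lasso} with the $i$th
summand deleted. As in \citep{HM2014}, the risk and its estimate are
\[
  R_n(\lambda)=\frac1n\E\norm{\X(\hat\theta(\lambda)-\theta)}^2+\sigma^2,
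  \qquad
  \hat R_n(\lambda)=\frac1n\sum_{i=1}^n
  \bigl(Y_i-X_i^\top\hat\theta^{(i)}(\lambda)\bigr)^2 .
\]
By Lemma~\ref{lem:basic}, neither depends on which lasso solutions are
used. Let $\lambda_n$ minimize $R_n$ over $\Lambda$, and let $\lamCV$ be
any measurable minimizer of $\hat R_n$ over $\Lambda$. The worst-case
regret is
\[
  \Delta_n(h)=\sup_{(\X,\theta)\in\mathcal D_n(h)}
  \E\bigl[R_n(\lamCV)-R_n(\lambda_n)\bigr].
\]

\begin{theorem}[Main Theorem]
\label{thm:main}
Let $W\sim N(0,I_n)$. Fix $h\in(0,1)$ and put $k=\lceil1/h\rceil$. Then
\[
  \Delta_n(h)=n^{-\frac{k-1}{2k}+o(1)} .
\]
Moreover, there are $c>0$ and pairs in $\mathcal D_n(h)$ with $C_n=I_p$
for which, with probability tending to one,
$R_n(\lamCV)-R_n(\lambda_n)\ge c\,(\log n)^{-3/2}\,n^{-(k-1)/(2k)}$.
\end{theorem}

By comparison, $R_n(\lambda_n)-\sigma^2=O(\sqrt{\log n/n})$ uniformly
over the class. The exponent in Theorem~\ref{thm:main} never falls below
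$1/4$, so inconsistency requires leverages that approach one. The next
result says how quickly they must do so.

\begin{theorem}
\label{thm:threshold}
Let $W\sim N(0,I_n)$ and $h_n\in(0,1)$.
\begin{enumerate}
\item[(i)] If $(1-h_n)\log n\to\infty$, then $\Delta_n(h_n)\to0$.
\item[(ii)] If $(1-h_n)\log n\le1/26$, then
$\liminf_n\Delta_n(h_n)>0$. This occurs with $\max_i\norm{X_i}=O(1)$,
$p=O(n\log n)$, and one nonzero coefficient.
\end{enumerate}
\end{theorem}

The upper bounds do not extend to the whole noise class of
\citep{HM2014}.

\begin{theorem}
\label{thm:signs}
Let the $W_i$ be independent and uniform on $\{-1,1\}$, and fix an
integer $k\ge2$. There are pairs in $\mathcal D_n(1/k)$, with $C_n=I_p$
and one nonzero coefficient, for which
$R_n(\lamCV)-R_n(\lambda_n)\ge\sigma^2\,2^{1-k}k^{-2}-O(1/n)$ with
probability one.
\end{theorem}

The conclusions about $\Delta_n$ do not depend on two of our
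conventions. By Lemmas~\ref{lem:moments}(iv) and~\ref{lem:uniform}, the
regret may be replaced by the loss
$n^{-1}\norm{\X(\hat\theta(\lamCV)-\theta)}^2$. Also, dividing the
leave-one-out objective by $n-1$ instead of $n$ only rescales the
penalty by $n/(n-1)$. By \eqref{eq:scaling}, this moves the fitted
vector by at most $2\norm Y/(n-1)$.

From now on we rescale so that $\sigma=1$, take $n$ large, and assume
Gaussian noise except in the proof of Theorem~\ref{thm:signs}. Put
\[
  L=\log n,\qquad m=\frac1{1-h},\qquad \rho=1-\frac1k .
\]
In upper bounds, constants $C$ depend only on $C_\theta$ and $C_p$.
Factors $n^{o(1)}$ may also depend on $h$, but not on $\X$, $\theta$ or
$\lambda$. We write $\xi$ for a standard normal variable and use
$\P(|\xi|>x)\le e^{-x^2/2}$ freely.

Define three vectors, each a function of $W$ and $\lambda$, by
\[
  f_i=X_i^\top(\hat\theta(\lambda)-\theta),\qquad
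  g_i=X_i^\top(\hat\theta^{(i)}(\lambda)-\theta),\qquad
  d_i=\dist\bigl(f_i,[0,W_i]\bigr).
\]
Here $[0,x]$ is the segment joining $0$ and $x$, whatever the sign of
$x$. We add a subscript $\lambda$ when needed. We will see that
$d_i\le|g_i|$, so $d$ measures a part of the error that is visible to
cross-validation. Set
\[
  \ex(\lambda)=\frac{\E\norm f^2}n=R_n(\lambda)-1,\qquad
  D(\lambda)=\frac{\E\norm d^2}n,\qquad
  N(\lambda)=\frac1n\sum_{i=1}^n\P\bigl(|f_i|\ge L^{-2}\bigr).
\]
The upper bound has three parts. For all $\ep>0$ and $\lambda\in\Lambda$,
\begin{align*}
  (a)\quad & \E D(\lamCV)\le C_\ep m^2n^{-1/2+\ep},\\
  (b)\quad & \ex(\lambda)\le C\bigl(D(\lambda)+LN(\lambda)+1/n\bigr),\\
  (c)\quad & N(\lambda)\le n^{o(1)}\bigl(D(\lambda)+1/n\bigr)^\rho
  \quad\text{for fixed }h .
\end{align*}
Since $D\le\ex\le C$ by Lemma~\ref{lem:basic}(iii), parts $(b)$ and $(c)$
give $\ex(\lambda)\le n^{o(1)}(D(\lambda)+1/n)^\rho$. Jensen's inequality
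and $(a)$ then yield
\begin{equation}
  \E\bigl[R_n(\lamCV)-R_n(\lambda_n)\bigr]\le\E\,\ex(\lamCV)
  \le n^{o(1)}\bigl(\E D(\lamCV)+1/n\bigr)^\rho\le n^{-\rho/2+o(1)},
  \label{eq:upper}
\end{equation}
which is the upper bound in Theorem~\ref{thm:main}.

\section{Preliminary material}
\label{sec:prelim}

We first relate the full fit to the leave-one-out fits, and then control
both uniformly in $\lambda$. The last subsection proves the geometric
lemma that produces the exponent. The standard theorems we use are
stated in Appendix~\ref{sec:appendix}.

\subsection{Full and leave-one-out fits}

Part (ii) of the next lemma builds on the leave-one-out identity of
Craven and Wahba \citep{CW1979}.

\begin{lemma}
\label{lem:basic}
Fix $\lambda\ge0$.
\begin{enumerate}
\item[(i)] The map $w\mapsto f(w)$ is $1$-Lipschitz and is the gradient
of a convex function. Also $f(w)=Pf(w)=f(Pw)$, and $d$ is $2$-Lipschitz.
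\item[(ii)] Each $g_i$ is uniquely defined, is $\sqrt m$-Lipschitz, and
does not depend on $w_i$. For every $w$ there is $a_i\in[0,h]$ such that
$f_i=a_iw_i+(1-a_i)g_i$. In particular, $d_i\le|g_i|$.
\item[(iii)] $\norm{\X\theta}\le C_\theta\sqrt n$,
$\ \norm d\le\norm f\le\norm Y+\norm{\X\theta}$, and
$\norm g\le\norm W+m\norm Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The lasso residual is the projection of $Y$ onto
$K_\lambda=\{y:\norm{\X^\top y}_\infty\le n\lambda\}$
(Theorem~\ref{thm:TT}). Hence $f$ is the gradient of
$\frac12\dist(\X\theta+w,K_\lambda)^2-\ip{\X\theta}w$ and is
$1$-Lipschitz. The fit lies in the column space and depends on $Y$ only
through $PY$. Finally,
$|d_i(w)-d_i(w')|\le|f_i(w)-f_i(w')|+|w_i-w_i'|$. This proves (i).

From $P\X=\X$ we get $X_i=\sum_{j\ne i}P_{ij}X_j/(1-P_{ii})$. The squared
coefficients sum to $P_{ii}/(1-P_{ii})\le m$. The fitted values of the
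reduced problem are unique and $1$-Lipschitz, which gives the first
assertion of (ii).

Let $\varphi(x)$ be $f_i$ with $w_i$ replaced by $x$. By convexity,
$\varphi$ is nondecreasing. Since $f_i(w)=\ip{Pe_i}{f(Pw)}$, it is
Lipschitz with constant $\norm{Pe_i}^2\le h$. When $x=g_i$, the deleted
summand vanishes at $\hat\theta^{(i)}$, so $\hat\theta^{(i)}$ also solves
the full problem. Thus $\varphi(g_i)=g_i$, and
$f_i-g_i=a_i(w_i-g_i)$ for some $a_i\in[0,h]$.

For (iii), the first bound follows from Assumption A$'$. As
$0\in K_\lambda$, both the fit and the residual $W-f$ have norm at most
$\norm Y$. Also $|W_i-g_i|\le m|W_i-f_i|$ by (ii).
\end{proof}

The idea in part (i) below, that small risk forces few degrees of
freedom, is taken from \citep{CLC2021}.

\begin{lemma}
\label{lem:moments}
For all $\lambda\ge0$ and $a>0$,
\begin{enumerate}
\item[(i)] $\E\ip fW\le CL(\E\norm f^2+1)$,
\item[(ii)] $\E\norm g^2\le2m^2(\E\norm f^2+\E\ip fW)$,
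\item[(iii)] $\sum_i\E\min(f_i^2,a^2)\le C\,\E\norm d^2+Ca\,\E\ip fW$,
\item[(iv)] $\ex(\lambda_n)\le C\sqrt{L/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $s$ be the rank of the active columns. By Theorem~\ref{thm:TT},
$\E\ip fW=\E s$. There are at most $p^j$ subspaces $U$ spanned by
$\X\theta$ and $j$ columns, and each satisfies
$\E\exp(\norm{P_UW}^2/4)\le2^{(j+1)/2}$. Summing over $U$ and $j\ge0$
gives
\[
  \E\exp\max_{j,U}\bigl\{\norm{P_UW}^2/4-j\log(4p)\bigr\}\le3 .
\]
The vector $f$ lies in such a subspace with $j=s$. The inequalities of
Cauchy--Schwarz and Jensen therefore give
$(\E s)^2\le\E\norm f^2\,(4\log(4p)\,\E s+5)$, which implies (i).

(ii) Condition on $(W_j)_{j\ne i}$, take $\varphi$ as above, and put
$\psi=\varphi(W_i)-\varphi(0)$. Then $\psi^2\le\psi W_i$ and
$\E\psi W_i=\E f_iW_i$. Lemma~\ref{lem:basic}(ii) at $w_i=0$ gives
$g_i^2\le m^2\varphi(0)^2\le2m^2(f_i^2+\psi^2)$. Take expectations and
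sum over $i$.

(iii) Keep the conditioning. On each half-line, $|\psi|$ is
nondecreasing in $|W_i|$. Chebyshev's association inequality gives
$\E|\psi|\le C\,\E\psi W_i$. By symmetry we may suppose that
$x_0=\varphi(0)\ge0$. If $\varphi(-1)\ge x_0/2$, then $d_i\ge x_0/2$
whenever $-1\le W_i\le0$, so $x_0^2\le C\,\E d_i^2$. Otherwise
$|\psi|\ge x_0/2$ whenever $W_i\le-1$, so $x_0\le C\,\E|\psi|$. In both
cases,
\[
  \min(x_0^2,a^2)\le C\,\E d_i^2+Ca\,\E|\psi| .
\]
Now use $\min(f_i^2,a^2)\le2\min(x_0^2,a^2)+2a|\psi|$.

(iv) Take $\lambda=\sqrt{2(C_p+2)L/n}\in\Lambda$. With probability at
least $1-n^{-2}$ we have $\norm{\X^\top W}_\infty\le n\lambda$. Comparing
\eqref{eq:lasso} at $\hat\theta(\lambda)$ and at $\theta$ then gives
$\norm f^2\le4n\lambda C_\theta$. By Lemma~\ref{lem:basic}(iii) and
Cauchy--Schwarz, the complementary event contributes $O(1)$ to
$\E\norm f^2$.
\end{proof}

\subsection{Uniform control over the penalty}

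Without an eigenvalue condition, the lasso path has no useful Lipschitz
constant in $\lambda$. It can still be discretized, as the appendix
shows.

\begin{lemma}
\label{lem:net}
There is a deterministic set $\Lambda_0\subset\Lambda$ of size at most
$n^6$ with the following property. For every $\lambda\in\Lambda$ there
is $\lambda'\in\Lambda_0$ such that, whenever $\norm Y\le n$,
\[
  \norm{f_\lambda-f_{\lambda'}}\le n^{-2}
  \quad\text{and}\quad
  \norm{g_\lambda-g_{\lambda'}}_\infty\le\sqrt m\,n^{-2}.
\]
\end{lemma}

For a single $\lambda$, the next lemma is related to the second-order
Stein formula of \citep{BZ2021} and the concentration argument of
\citep{BT2016}.

\begin{lemma}
\label{lem:uniform}
For every $\ep>0$, and for $F$ equal to either $f$ or $d$,
\[
  \E\sup_{\lambda\in\Lambda}|\ip W{g_\lambda}|\le C_\ep mn^{1/2+\ep},
  \qquad
  \E\sup_{\lambda\in\Lambda}
  \Bigl(\norm{F_\lambda}-\sqrt{\E\norm{F_\lambda}^2}\Bigr)^2\le CL .
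\]
\end{lemma}

\begin{proof}
The event $\norm Y>n$ has exponentially small probability, and
$\norm{d_\lambda-d_{\lambda'}}\le\norm{f_\lambda-f_{\lambda'}}$. By
Lemmas~\ref{lem:basic}(iii) and~\ref{lem:net}, it is therefore enough to
take the suprema over $\Lambda_0$.

The field $g_\lambda$ has zero divergence, because its $i$th coordinate
does not depend on $w_i$. Also $\norm{\nabla g_\lambda}_F\le\sqrt{mn}$
almost everywhere, and $\norm{\E g_\lambda}\le Cm\sqrt n$. By
Theorem~\ref{thm:meyer}, the $L^q$ norm of $\ip W{g_\lambda}$ is at most
$C_qm\sqrt n$. The expected maximum over $\Lambda_0$ is at most
$n^{6/q}$ times this, and we take $q\ge6/\ep$.

The function $\norm{F_\lambda}$ is $2$-Lipschitz in $W$. So its mean is
within $2$ of its root mean square, and the second bound follows from
Theorem~\ref{thm:conc} and a union bound.
\end{proof}

\subsection{A geometric lemma}

Suppose that a fit is appreciable at a noise vector of norm $r$. The
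lemma says that, within radius about $r/\sqrt\rho$, the fit must either
become visible or leave the model space. In our application, $B$ is a
principal submatrix of $I-P$.

\begin{lemma}
\label{lem:local}
Fix $h\in(0,1)$, and let $T$ be sufficiently large in terms of $h$. Let
$\ell\le T$, and let $B$ be a symmetric $\ell\times\ell$ matrix with
$0\preceq B\preceq I$ and all $B_{jj}\ge1-h$. Let $F=\nabla\Phi$ be
$1$-Lipschitz, with $\Phi$ convex on $\R^\ell$, and put
$d_j(w)=\dist(F_j(w),[0,w_j])$. If $\norm{F(z_0)}\ge1/T$ at a point with
$\norm{z_0}=r\le T$, then some $w$ satisfies
\[
  \norm w^2\le r^2/\rho+1
  \qquad\text{and}\qquad
  \norm{BF(w)}+\norm{d(w)}\ge T^{-13}.
\]
\end{lemma}

\begin{proof}
Put $b=T^{-13}$, and suppose that $\norm{BF}+\norm d<b$ throughout
$\mathcal B=\{w:\norm w^2\le r^2/\rho+1\}$. This ball has radius at most
$2T$. We may take $\Phi(0)=0$. Since $\norm{F(0)}=\norm{d(0)}<b$, we have
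$r>0$, and Theorem~\ref{thm:convex} gives $\Phi(z_0)\ge1/(4T^2)$.

Let $z$ maximize $\Phi$ over the ball of radius $r$. By convexity we can
take $z=ru$ with $\norm u=1$. Then $F(z)=\kappa u$, where
$\kappa r=\ip{F(z)}z\ge\Phi(z)$. Consequently
\begin{equation}
  \kappa\ge1/(4T^3),\qquad \norm{Bu}\le4T^3b .
  \label{eq:kappa}
\end{equation}

\emph{Step 1: restricting the support.} For a set $A$ of coordinates,
let $u_A$ be $u$ with the other coordinates set to zero. We claim that if
$\norm{u_A}^2\ge\rho-T^{-3}$, then there is a vector $x\ne0$ with
\begin{equation}
  \operatorname{supp}x\subset A,\qquad x_ju_j\ge0\ \text{ for all }j,
  \qquad \norm{Bx}\le9T^{-10}\norm x .
  \label{eq:x}
\end{equation}
Indeed, $w=ru_A/\norm{u_A}^2$ lies in $\mathcal B$, and
$\ip{F(z)}{w-z}=0$. Convexity gives
$\ip{F(w)}w\ge\Phi(w)\ge\Phi(z)$, so $\norm{F(w)}\ge1/(8T^3)$. Let $x_j$
be the point of $[0,w_j]$ nearest to $F_j(w)$. Then
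$\norm{x-F(w)}=\norm{d(w)}$, so $\norm x\ge1/(9T^3)$ and $\norm{Bx}<b$.
This proves the claim. It remains to find such a set $A$ for which
\eqref{eq:x} is impossible.

\emph{Step 2: the case $k=2$.} For $y\sim N(0,I_\ell)$, each coordinate
of $v=By$ has standard deviation at least $1-h$. So the probability that
some $|v_j|$ is below $(1-h)/(2\ell)$ is at most $1/\sqrt{2\pi}<1/2$.
Also $\P(\norm y^2>2\ell)\le1/2$. We can therefore fix $y$ such that
\[
  \norm y\le\sqrt{2T},\qquad \min_j|v_j|\ge(1-h)/(2T).
\]
Let $A=\{j:u_jv_j>0\}$. After replacing $y$ by $-y$ if necessary,
$\norm{u_A}^2\ge1/2=\rho$. The vector in \eqref{eq:x} has $x_jv_j\ge0$
for all $j$, and hence
\[
  \frac{1-h}{2T}\norm x\le\ip xv=\ip{Bx}y\le9T^{-10}\sqrt{2T}\,\norm x .
\]
This is false for large $T$.

\emph{Step 3: the case $k\ge3$.} Call $j$ heavy if $u_j^2>(1-h)/(k-1)$.
Since $h<1/(k-1)$, the number of heavy coordinates is strictly less than
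$(k-1)^2/(k-2)\le k+1$. Thus there are at most $k$ of them.

Suppose that $j$ is not heavy, and put $v=Be_j/B_{jj}$. Then $v_j=1$,
$\norm v^2\le m$, and $|\ip vy|\le m\norm{By}$ for every $y$. The point
$w=z-z_jv$ has $w_j=0$. It lies in $\mathcal B$, since \eqref{eq:kappa}
gives
\[
  \norm w^2\le r^2+2mr^2\norm{Bu}+mr^2u_j^2
  \le r^2\Bigl(1+\frac1{k-1}\Bigr)+8mT^5b .
\]
Hence $|F_j(w)|=d_j(w)<b$. By Theorem~\ref{thm:convex},
\[
  \norm{F(z)-F(w)}^2\le z_j\ip{F(z)-F(w)}v\le2mTb .
\]
It follows that $\kappa|u_j|\le b+\sqrt{2mTb}\le T\sqrt b$, and so
$u_j^2\le16T^{-5}$.

The heavy coordinates therefore carry at least $1-T^{-3}$ of
$\norm u^2$. Let $A$ consist of the $k-1$ largest of them in absolute
value, or all of them if there are fewer. Then
$\norm{u_A}^2\ge\rho(1-T^{-3})$. The restriction of $I-B$ to $A$ is
positive semidefinite with trace at most $(k-1)h<1$. So every $x$
supported on $A$ satisfies $x^\top Bx\ge(1-(k-1)h)\norm x^2$. This
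contradicts \eqref{eq:x} for large $T$.
\end{proof}

\section{Proofs}
\label{sec:proofs}

We prove parts $(a)$, $(b)$ and $(c)$ in turn, and then construct the
examples.

\subsection{Upper bounds}

\begin{proposition}[Part $(a)$]
\label{prop:a}
For every $\ep>0$, $\ \E D(\lamCV)\le C_\ep m^2n^{-1/2+\ep}$.
\end{proposition}

\begin{proof}
We have $n\hat R_n(\lambda)=\norm{W-g_\lambda}^2$. Comparing $\lamCV$
with $\lambda_n$ gives
\[
  \norm{d_{\lamCV}}^2\le\norm{g_{\lamCV}}^2
  \le\norm{g_{\lambda_n}}^2+4\sup_\lambda|\ip W{g_\lambda}| .
\]
By Lemma~\ref{lem:moments}(i), (ii) and (iv),
$\E\norm{g_{\lambda_n}}^2\le Cm^2L^{3/2}\sqrt n$. Lemma~\ref{lem:uniform}
bounds the supremum, and it also gives
$n\E D(\lamCV)\le2\E\norm{d_{\lamCV}}^2+CL$.
\end{proof}

\begin{proposition}[Part $(b)$]
\label{prop:b}
For every $\lambda\ge0$,
$\ \ex(\lambda)\le C(D(\lambda)+LN(\lambda)+1/n)$.
\end{proposition}

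\begin{proof}
Let $a=L^{-2}$. Since $|f_i|\le d_i+|W_i|$,
\[
  f_i^2\le\min(f_i^2,a^2)+2d_i^2+8L\,\one\{|f_i|\ge a\}
  +2W_i^2\,\one\{W_i^2>4L\}.
\]
The last term has expectation $O(1/n)$. Averaging and using
Lemma~\ref{lem:moments}(i) and (iii), we obtain
$\ex\le CD+CL^{-1}\ex+8LN+C/n$. For large $n$, the term $CL^{-1}\ex$ can
be absorbed into the left side.
\end{proof}

\begin{proposition}[Part $(c)$]
\label{prop:c}
For fixed $h$ and every $\lambda\ge0$,
$\ N(\lambda)\le n^{o(1)}(D(\lambda)+1/n)^\rho$.
\end{proposition}

\begin{proof}
We split the large noise coordinates into small clusters that barely
interact, and apply Lemma~\ref{lem:local} to each cluster. Set
\[
  T=L^2,\quad b=T^{-13},\quad \delta=T^{-14},\quad t=L^{1/4},\quad
  M=\lceil4\sqrt L\rceil .
\]
Let $S=\{j:|W_j|>t\}$. Indices belong to $S$ independently, each with
probability $q\le e^{-\sqrt L/2}$. Define
\[
  \bar f_j=f_j\one\{j\notin S\},\qquad
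  \zeta_j=d_j^2+\bar f_j^{\,2}+(P\bar f)_j^2 .
\]

\emph{Step 1: errors outside $S$ are visible.} Condition on $Z=PW$. Then
$f$ is fixed, while $W_j\sim N(Z_j,1-P_{jj})$. If $|Z_j|\le2\sqrt L$, this
density varies over $[-t,t]$ by a factor of at most
$\exp(2mt(t+2\sqrt L))=n^{o(1)}$. On half of that interval we have
$W_jf_j\le0$, and there $d_j=|f_j|$. Thus
$\E[\bar f_j^{\,2}\mid Z]\le n^{o(1)}\E[d_j^2\mid Z]$ in this case. The
event $|Z_j|>2\sqrt L$ has probability at most $n^{-2}$, and
$\bar f_j^{\,2}\le2d_j^2+2t^2$ always. As $\norm{P\bar f}\le\norm{\bar f}$,
we conclude that
\begin{equation}
  \sum_j\E\zeta_j\le n^{o(1)}\bigl(nD(\lambda)+1\bigr).
  \label{eq:zeta}
\end{equation}

\emph{Step 2: clusters.} Join distinct indices $j$ and $l$ by an edge if
$|P_{jl}|\ge\delta$. The rows of $P$ have norm at most one, so all degrees
are at most $\delta^{-2}$. By walking around a spanning tree, we see that
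each vertex belongs to at most
\[
  \Gamma=(1+\delta^{-2})^{2M}=n^{o(1)}
\]
connected sets of size at most $M+1$. Let $J(i)$ be the component of $i$
in the graph induced on $S\cup\{i\}$. Then
$\P(|J(i)|>M)\le\Gamma q^M\le\Gamma n^{-2}$.

For each $j$, the variable
$V_j=\delta^{-2}\sum_{l:|P_{jl}|<\delta}P_{jl}^2\one\{l\in S\}$ is a sum
of independent terms in $[0,1]$, with $\E V_j\le q\delta^{-2}\le1$. Hence
$\E e^{V_j}\le e^2$ and $\P(\max_jV_j>3L)\le e^2n^{-2}$. For a set $J$,
define the event
\[
  \Omega_J=\bigl\{\norm{P_{J,S\setminus J}}_F^2\le3ML\delta^2\bigr\},
\]
which depends only on $W_{J^c}$. No edge joins $J(i)$ to
$S\setminus J(i)$. So $\Omega_{J(i)}$ holds whenever $|J(i)|\le M$ and
$\max_jV_j\le3L$. Writing $\mathcal J$ for the deterministic family of
connected sets of size at most $M$, we obtain
\begin{equation}
  nN(\lambda)\le1+M\sum_{J\in\mathcal J}
  \P\bigl(\Omega_J,\ \norm{f_J}\ge1/T\bigr).
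  \label{eq:union}
\end{equation}

\emph{Step 3: one cluster.} We show that, for $J\in\mathcal J$,
\begin{equation}
  \P\bigl(\Omega_J,\ \norm{f_J}\ge1/T\bigr)
  \le n^{-2}+n^{o(1)}\Bigl(\sum_{j\in J}\E\zeta_j\Bigr)^\rho .
  \label{eq:cluster}
\end{equation}
By Jensen's inequality, it suffices to prove the conditional version for
each value of $W_{J^c}$ in $\Omega_J$. Fix such a value, and regard $f$
and $d$ as functions of $w=W_J$, which is still standard normal. The map
$F(w)=f_J(w)$ is $1$-Lipschitz and is the gradient of a convex function.

Let $r$ be the least norm of a point at which $\norm F\ge1/T$. If there
is no such point, there is nothing to prove. Chernoff's bound gives
\begin{equation}
  \P(\norm{F(W_J)}\ge1/T)\le\P(\norm{W_J}\ge r)
  \le L^{M/2}e^{-(1-1/L)r^2/2}.
  \label{eq:chernoff}
\end{equation}
If $r^2\ge6L$, this is at most $n^{-2}$. So assume that $r^2<6L$, in which
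case it is at most $n^{o(1)}e^{-r^2/2}$.

Apply Lemma~\ref{lem:local} with $B=I-P_{JJ}$, and call the resulting
point $w^*$. The identity $f=Pf$ reads
\[
  BF(w)=x(w)+y(w),\qquad
  x(w)=P_{J,S^c\setminus J}\,f_{S^c\setminus J}(w),\qquad
  y(w)=P_{J,S\setminus J}\,f_{S\setminus J}(w).
\]
The index sets here do not depend on $w$. The function
$\Psi(w)=\norm{x(w)}+\norm{d_J(w)}$ is therefore $3$-Lipschitz. On
$\Omega_J$ we have
\[
  \norm{y(w^*)-y(0)}\le\delta\sqrt{3ML}\sqrt{12L+1}\le b/2 .
\]
Also $\norm{y(0)}\le\norm{F(0)}+\norm{x(0)}=\Psi(0)$. It follows that
\[
  b\le\norm{BF(w^*)}+\norm{d_J(w^*)}\le\Psi(w^*)+\Psi(0)+b/2 .
\]
So $\Psi\ge b/4$ at $0$ or at $w^*$, and $\Psi\ge b/8$ on a cube of side
$b/(12\sqrt M)$ centered at that point. On this cube,
$\norm w^2\le r^2/\rho+2$. Hence
\[
  \E\Psi(W_J)^2\ge\frac{b^2}{64}\Bigl(\frac b{12\sqrt{2\pi M}}\Bigr)^M
  e^{-r^2/(2\rho)-1}=n^{-o(1)}e^{-r^2/(2\rho)} .
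\]
Finally, $x(W_J)=(P\bar f)_J-P_{JJ}\bar f_J$, so
$\Psi(W_J)^2\le3\sum_{j\in J}\zeta_j$. Comparing with
\eqref{eq:chernoff} proves \eqref{eq:cluster}.

\emph{Step 4: summation.} Each index lies in at most $\Gamma$ members of
$\mathcal J$. The function $x\mapsto x^\rho$ is subadditive and concave,
so \eqref{eq:union} and \eqref{eq:cluster} give
\[
  N(\lambda)\le\frac2n+\frac{n^{o(1)}}n\sum_j(\E\zeta_j)^\rho
  \le\frac2n+n^{o(1)}\Bigl(\frac1n\sum_j\E\zeta_j\Bigr)^\rho .
\]
Now apply \eqref{eq:zeta}.
\end{proof}

Propositions~\ref{prop:a}--\ref{prop:c} establish \eqref{eq:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Here $m=o(L)$. Fix $x>0$ and condition on $Z=PW$. If $|Z_j|\le x$, then
$W_jf_j\le0$ with conditional probability at least $\P(\xi>x\sqrt m)$,
and on that event $d_j=|f_j|$. If $|Z_j|>x$, we use
$f_j^2\le2d_j^2+2W_j^2$ together with
$\E W_j^2\one\{|Z_j|>x\}\le\sqrt3\,e^{-x^2/4}$. Thus, for every $\lambda$,
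\[
  \ex(\lambda)\le\Bigl(2+\frac1{\P(\xi>x\sqrt m)}\Bigr)D(\lambda)
  +4e^{-x^2/4}.
\]
The factor in parentheses is $n^{o(1)}$. Proposition~\ref{prop:a} gives
$\limsup_n\Delta_n(h_n)\le4e^{-x^2/4}$, and $x$ is arbitrary.
\end{proof}

\subsection{Lower bounds}

Write $\soft(x,\tau)=\operatorname{sign}(x)(|x|-\tau)_+$. Each example
contains a signal that makes cross-validation prefer smaller penalties.
The following calculation describes its effect.

\begin{lemma}
\label{lem:group}
Let $G$ be a group of $j\ge2$ rows. Suppose that one column equals
$\gamma>0$ on $G$ and zero elsewhere, and that all other columns vanish
on $G$. Put $\tau=n\lambda/\gamma$ and $A_i=\sum_{l\in G\setminus\{i\}}Y_l$.
The fitted value on $G$ is $\soft(\sum_GY_l,\tau)/j$, and the
leave-one-out prediction of $Y_i$ is $\soft(A_i,\tau)/(j-1)$.

Let $Q(\tau)$ be the contribution of $G$ to $n\hat R_n$. If
$A_i\ge(j-1)\nu>0$ for all $i\in G$, then
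\[
  Q(\tau)=Q(0)+\frac{j\tau^2}{(j-1)^2}\quad\text{for }\tau\le(j-1)\nu,
  \qquad
  Q(\tau)\ge j\nu^2\quad\text{for }\tau\ge(j-1)\nu .
\]
\end{lemma}

\begin{proof}
The objective separates, and the problem on $G$ is one-dimensional. This
gives the two formulas. The leave-one-out residuals are
$\omega_i+\min(\tau,A_i)/(j-1)$, where the numbers
$\omega_i=Y_i-A_i/(j-1)$ sum to zero. Expanding the squares proves the
identity. For $\tau\ge(j-1)\nu$, the residuals have average at least
$\nu$, which proves the inequality.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Form $p=\lfloor n/k\rfloor$ disjoint groups of $k$ rows. Give each group a
column as in Lemma~\ref{lem:group}, with $\gamma=\sqrt{n/k}$, and let any
remaining rows be zero. Then $C_n=I_p$, and the leverages are at most
$1/k\le h$. Let
\[
  s=\bigl\lfloor C_\theta\gamma/(7\sqrt L)\bigr\rfloor\asymp\sqrt{n/L}
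\]
of the coefficients equal $7\sqrt L/\gamma$, and let the others be zero.
Then $\norm\theta_1\le C_\theta$. Define $\tau_0^2=(k-1)L$ and
$\tau_1^2=\tau_0^2+1$. The corresponding penalties lie in $\Lambda$.

With probability at least $1-1/n$, we have $\norm W_\infty\le2\sqrt L$.
Each signal group then satisfies Lemma~\ref{lem:group} with
$\nu=5\sqrt L$ and $Q(0)\le16kL$. As $Q(\tau_1)\le18kL<k\nu^2$, we get
\[
  Q(\tau)\ge Q(\tau_1)\ge Q(\tau_0)+1/k
  \qquad\text{for all }\tau\ge\tau_1 .
\]

In a null group, $|g_i|$ is nonincreasing in $\tau$. So, for all
$\tau\ge\tau_0$, the contribution of the null groups to $n\hat R_n$ differs
from $\sum_{i\text{ null}}W_i^2$ by at most
\[
  U=\sum_{i\text{ null}}\bigl(g_i(\tau_0)^2+2|W_i||g_i(\tau_0)|\bigr).
\]
Here $g_i(\tau_0)$ is independent of $W_i$ and has the law of
$\soft(\xi,\sqrt L)/\sqrt{k-1}$. For $a=1,2$, direct integration gives
\begin{equation}
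  \E|\soft(\xi,x)|^a\asymp x^{-a-1}e^{-x^2/2}\qquad(x\to\infty).
  \label{eq:soft}
\end{equation}
Hence $\E U=O(\sqrt n/L)=o(s)$, and $2U<s/k$ with probability tending to
one. On the two events together, every $\tau\ge\tau_1$ has a strictly
larger cross-validation score than $\tau_0$. The selected threshold is
then below $\tau_1$.

For any $\tau\le\tau_1$, the null groups and \eqref{eq:soft} give
\[
  \ex(\lambda)\ge\frac{p-s}n\,\E\soft(\xi,\tau_1/\sqrt k)^2
  \ge c\,L^{-3/2}n^{-(k-1)/(2k)} .
\]
By Lemma~\ref{lem:moments}(iv), $\ex(\lambda_n)$ is of smaller order. This
proves the bound in probability. The regret is nonnegative, so the bound
on $\Delta_n(h)$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Take one signal group of $j=\lceil\sqrt n\rceil$ rows, with
$\gamma=3/C_\theta$ and coefficient $C_\theta$. Divide the other rows into
blocks of size $\ell=\lceil25L\rceil$, and let any leftover rows be zero.
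For every pair $a<a'$ within a block, include the column
$(e_a-e_{a'})/\sqrt\ell$ with coefficient zero. The rows have norm at most
$\max(1,\gamma)$, and $p=O(nL)$. The columns of a block span its vectors
of sum zero, so the largest leverage is $1-1/\ell\le h_n$. Thus the pair
lies in $\mathcal D_n(h_n)$.

Put $\beta=n\lambda\sqrt\ell$. On a block with response $y$, the residual
is the projection of $y$ onto the vectors whose range is at most $\beta$.
This projection clips $y$ to an interval $[x,x+\beta]$, where $x$ minimizes
$\sum_a\dist(y_a,[x,x+\beta])^2$. In particular,
\begin{equation}
  \sum_a(y_a-x-\beta)_+=\sum_a(x-y_a)_+ .
  \label{eq:balance}
\end{equation}
Fix $i$ in the block, and let $y$ be the noise on the block with $W_i$
replaced by zero. Suppose that
\begin{equation}
  \sum_a(y_a-1)_+<\sum_a(-y_a)_+
  \qquad\text{and}\qquad
  \sum_a(-y_a-1)_+<\sum_a(y_a)_+ .
  \label{eq:typical}
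\end{equation}
If $\beta\ge1$, then \eqref{eq:balance} and \eqref{eq:typical} exclude both
$x>0$ and $x+\beta<0$. So $y_i=0$ is not clipped, and its fitted value is
zero. By Lemma~\ref{lem:basic}(ii), $g_i=0$ for every $\beta\ge1$.

The function $(\xi-1)_+-(-\xi)_+$ is $1$-Lipschitz and has mean less than
$-0.3$. By Theorem~\ref{thm:conc}, each inequality in \eqref{eq:typical}
fails with probability at most $e^{-0.045(\ell-1)}=o(1/n)$. With
probability tending to one, the contribution of all blocks to $\hat R_n$ is
therefore constant for $\lambda\ge\lambda_0:=1/(n\sqrt\ell)$.

Also with probability tending to one, the signal group satisfies
Lemma~\ref{lem:group} with $\nu=2$ and $Q(0)\le2j$. Indeed, its responses
have mean $3$, and $Q(0)=(j/(j-1))^2\sum_G(W_i-\overline W_G)^2$, where
$\overline W_G$ is the average noise in the group. Its contribution at every
$\lambda>\lambda_0$ is then strictly larger than at $\lambda_0$. Hence
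$\P(\lamCV\le\lambda_0)\to1$.

For $\lambda\le\lambda_0$, any two residuals in a block differ by at most
one, so
\[
  f_a^2+f_{a'}^2\ge\tfrac12\bigl(|W_a-W_{a'}|-1\bigr)_+^2 .
\]
Summing over $(1/2-o(1))n$ disjoint pairs gives $\ex(\lambda)\ge c>0$.
Since $\ex(\lambda_n)\to0$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
Use the design from Theorem~\ref{thm:main}, with a single signal group of
mean $7$. Lemma~\ref{lem:group} applies to this group with $\nu=6$ and
$Q(0)\le4k$. So $Q(\tau)>Q(k-1)$ for all $\tau>k-1$. In the null groups,
every leave-one-out prediction vanishes for $\tau\ge k-1$. The selected
threshold is therefore at most $k-1$.

A null group has $k$ equal signs with probability $2^{1-k}$. For
$\tau\le k-1$, it then contributes at least $1/k$ to $\norm f^2$. Thus
$\ex(\lamCV)\ge(p-1)2^{1-k}/(nk)$. At $\tau=k$, all null fits vanish and the
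signal group contributes at most $4k$, so $\ex(\lambda_n)\le4k/n$.
\end{proof}

\section{Discussion and future work}
\label{sec:discussion}

With Gaussian noise and Assumption A$'$, the conclusion of
\citep{HM2014} needs neither fixed dimension nor a nonsingular Gram
matrix. A bound on leverage is enough, and it may even approach one
slowly. The oracle rate, however, is lost under every fixed positive
bound. The worst case is a balanced one-way layout with standardized
columns. Allowing correlated or linearly dependent columns does not change
the exponent, which is why it depends on $h$ only through the smallest
permitted group size.

Several gaps remain. The bounds in Theorem~\ref{thm:main} agree only up
to a factor $n^{o(1)}$. Theorem~\ref{thm:threshold} does not decide the
case in which $(1-h_n)\log n$ tends to a constant larger than $1/26$. The
example in Theorem~\ref{thm:main} has rows of norm $\sqrt{n/k}$, so the
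exact rate under an additional bound on the rows is still open. All of our
results concern in-sample risk on a fixed design.

Finally, Proposition~\ref{prop:c} uses only the properties in
Lemma~\ref{lem:basic}(i), so it applies to least squares with other convex
penalties as well. It would be interesting to know which penalties and
which noise distributions lead to the same steps. Theorem~\ref{thm:signs}
shows that a tail condition on the noise is not sufficient.

\appendix
\section{Supplementary results}
\label{sec:appendix}

\begin{theorem}[\citep{TT2012}]
\label{thm:TT}
For any $\X$ and $\lambda\ge0$, the residual $Y-\X\hat\theta(\lambda)$ is
the projection of $Y$ onto $\{y:\norm{\X^\top y}_\infty\le n\lambda\}$. If
$Y=\X\theta+W$ with $W\sim N(0,I_n)$, then
$\E\ip W{\X\hat\theta(\lambda)}=\E\operatorname{rank}(\X_{\mathcal A})$,
where $\mathcal A$ is the support of any lasso solution.
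\end{theorem}

\begin{theorem}[Meyer's inequality; Proposition 1.5.8 in \citep{Nualart2006}]
\label{thm:meyer}
Let $W\sim N(0,I_n)$, let $g:\R^n\to\R^n$ be Lipschitz, and let $q>1$.
There is a constant $c_q$, depending only on $q$, such that
\[
  \bigl(\E|\ip W{g(W)}-\operatorname{div}g(W)|^q\bigr)^{1/q}
  \le c_q\Bigl(\norm{\E g(W)}+\bigl(\E\norm{\nabla g(W)}_F^q\bigr)^{1/q}\Bigr).
\]
\end{theorem}

\begin{theorem}[Gaussian concentration; see \citep{BLM2013}]
\label{thm:conc}
If $W\sim N(0,I_n)$ and $H:\R^n\to\R$ is $a$-Lipschitz, then
$\operatorname{Var}H(W)\le a^2$ and
$\P(H(W)-\E H(W)\ge x)\le e^{-x^2/(2a^2)}$ for all $x\ge0$.
\end{theorem}

\begin{theorem}[Theorem 2.1.5 in \citep{Nesterov2004}]
\label{thm:convex}
If $\Phi$ is convex on $\R^\ell$ and $F=\nabla\Phi$ is $1$-Lipschitz, then
\[
  \Phi(z)\ge\Phi(w)+\ip{F(w)}{z-w}+\tfrac12\norm{F(z)-F(w)}^2 .
\]
Consequently, $\norm{F(z)-F(w)}^2\le\ip{F(z)-F(w)}{z-w}$.
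\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Consider first the full design, with column space $V$. The set
$K=K_1\cap V$ is a symmetric convex body in $V$. The fitted vector is
$y-\pi_\lambda(y)$, where $y=PY$ and $\pi_\lambda$ is the projection onto
$\lambda K$. For $c\ge1$ we have $\pi_{c\lambda}(y)=c\,\pi_\lambda(y/c)$.
Projections are $1$-Lipschitz and $\pi_\lambda(0)=0$, so
\begin{equation}
  \norm{\pi_{c\lambda}(y)-\pi_\lambda(y)}\le2(c-1)\norm y .
  \label{eq:scaling}
\end{equation}

By John's theorem \citep{John1948}, there is a centered ellipsoid $E$ in
$V$ with $E\subset K\subset\sqrt n\,E$. Let $a_j$ be the lengths of its
semi-axes, and put $I_j=[n^{-8}/a_j,\,n/a_j]$. Suppose that $\norm Y\le n$.
By \eqref{eq:scaling}, each $I_j$ can be cut into $O(n^3L)$ deterministic
intervals on which the fit varies by at most $n^{-2}$.

The rest of $[0,\infty)$ consists of at most $n+1$ intervals. On each of
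them, the span $U$ of the axes with $\lambda a_j>n$ is constant. Moreover
$P_Uy\in\lambda K$, and every point of $\lambda K$ is within $n^{-7}$ of
$U$. The projection inequality gives
\[
  \norm{\pi_\lambda(y)-P_Uy}^2
  \le\norm{y-P_Uy}^2-\norm{y-\pi_\lambda(y)}^2\le2n\cdot n^{-7}.
\]
So the fit varies by at most $n^{-2}$ on these intervals too.

Repeat the construction for each of the $n$ designs with one row deleted.
The common refinement of the partitions has $O(n^5L)\le n^6$ intervals.
Choose one point of $\Lambda$ from each interval that meets $\Lambda$. The
bound on $g$ follows because, as in Lemma~\ref{lem:basic}, each
leave-one-out prediction is a linear functional of the reduced fit with
norm at most $\sqrt m$.
\end{proof}

\end{document}
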